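# The Boundary Information Needed to Certify Small-Signal Stability of Lossless Grid-Forming Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based stability certificates let each part of a power network keep its own model and share a little boundary information. We determine how little is possible for lossless droop-controlled networks with full angle–voltage coupling, assuming bounded voltages, line angles, and products of droop gain and susceptance. Let $p$ be the number of boundary buses, $\varepsilon$ the droop-gain margin of the network, and $\eta\ge\varepsilon$ the margin of the clusters with their boundaries clamped. Put $\Phi=(2\eta/\varepsilon)^{1/\sqrt\eta}$. For every topology and partition, we construct a sound certificate that accepts all networks with these margins and uses $O(\min\{p,\Phi^{C}\})$ words of logarithmic length per boundary bus. Conversely, every such certificate needs $\Omega(\min\{p,\Phi^{c}\})$ bits per boundary bus, even after unlimited negotiation. The lower bound holds for every positive angle limit, provided that $\eta$ is small, the droop bound is large enough, and clusters may be exponentially large. If only $\varepsilon$ is prescribed, the total information therefore changes from nearly linear to quadratic in $p$ at margins of order $(\log p)^{-2}$. In the decoupled model, one number per boundary bus suffices at every margin.

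## 1 Introduction

An inverter-dominated grid is operated by many parties, and none of them holds its full model. A stability certificate must therefore be judged by the stable networks it accepts and by the information it asks the parties to disclose.

Decentralized criteria disclose very little and are conservative. They include bus-wise and line-wise conditions for droop control [3, 4] and the gain, phase, and graphical conditions reviewed in [5]. At the other extreme, Bačić et al. [6], extending the energy analysis of [2], characterize stability of lossless networks by positivity of one global matrix. Closest to this work is the framework of Rathnayake and Geng [1]. It allows any partition into clusters and uses limited boundary information, but its conditions are only sufficient and concern a model in which angles and voltages are decoupled. Peng and Liu [7] formalize the conservatism caused by a reporting interface and study the choice among prescribed reports.

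We ask how limited the boundary information of [1] can be if the certificate must apply to the coupled model and be nearly exact. A full boundary equivalent of each cluster gives an exact test, but has up to order $p^2$ entries. Under Assumptions 1 and 2 below, we show that the worst-case cost is

$$
p\cdot\min\Big\{p,\ (2\eta/\varepsilon)^{\Theta(1/\sqrt\eta)}\Big\}
$$

bits, up to a logarithmic word length. The upper bound needs one report from each cluster. The lower bound covers all error-free certificates, whatever their form. It assumes that $\eta$ is small and the droop bound large enough, and it uses exponentially large clusters. The constants in the two exponents differ.

Graph Laplacians have approximations of linear size [8], whereas general positive semidefinite matrices need quadratically many bits [9]. The coupled stability problem lies between these cases. For the upper bound, we write it as a signed Laplacian and extrapolate from ordinary Laplacians. This uses the analytic dependence of an effective response on a conductance ratio, an idea from the theory of composites [10]. For the lower bound, we build clusters that act on their boundary as dense matrices while keeping a large margin. That construction borrows the clock construction of quantum complexity [11], its damped form [12], and the Gaussian sign identity behind Grothendieck's inequality [13].

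Section 2 sets up the model, and Section 3 states the certificate and its optimality. Section 4 gives two settings in which much less information is needed. Section 5 concludes, and the main proofs are in the Appendix.

## 2 Modeling and Linearization

### 2.1 Network and Node Model

*Notation.* We identify quadratic forms with symmetric matrices, and inequalities between forms hold at every vector. A *Laplacian* is a form $\sum c_{ab}(u_a-u_b)^2$ with all $c_{ab}\ge0$. Positive constants $c,C$ may change from line to line and depend only on $\bar\theta$ and $\Lambda$ in Assumption 2.

As in [1, 2], each bus $i\in\{1,\dots,n\}$ obeys

$$
\begin{aligned}
\dot\phi_i&=\omega_i,\\
\tau_{P_i}\dot\omega_i&=-\omega_i+\omega^{\rm d}-k_{P_i}(P_i-P_i^{\rm d}),\\
\tau_{Q_i}\dot V_i&=-V_i+V_i^{\rm d}-k_{Q_i}(Q_i-Q_i^{\rm d}),
\end{aligned}
$$

with positive gains and time constants, where

$$
P_i=\sum_k|B_{ik}|V_iV_k\sin\phi_{ik},\qquad
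Q_i=|B_{ii}|V_i^2-\sum_k|B_{ik}|V_iV_k\cos\phi_{ik}.
$$

The sums run over the neighbors of $i$, and $\phi_{ik}=\phi_i-\phi_k$.

**Assumption 1** *(Lossless inductive network).* The network is connected, lossless, and reciprocal, and $|B_{ii}|\ge\sum_k|B_{ik}|$.

**Assumption 2** *(Bounded operating point).* There is a synchronized operating point, with voltages $V_i^{\rm s}$ and line angles $\theta_{ik}$, such that

$$
\tfrac12\le V_i^{\rm s}\le2,\qquad |\theta_{ik}|\le\bar\theta<\tfrac\pi2,\qquad k_{Q_i}|B_{ii}|\le\Lambda .
$$

Degrees and ratings are unrestricted, so dense Kron-reduced networks are allowed. For counting bits, we say that a network has *size at most* $\Gamma\ge4$ if $n\le\Gamma$ and all line susceptances and gains $k_{Q_i}$ lie in $[1/\Gamma,\Gamma]$.

### 2.2 Linearization Around the Operating Point

Let $x_i=\delta\phi_i$ and $y_i=\delta V_i/V_i^{\rm s}$, and put

$$
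\mu_i=\frac{V_i^{\rm s}}{k_{Q_i}},\qquad d_i=\mu_i+2|B_{ii}|(V_i^{\rm s})^2,\qquad w_{ik}=|B_{ik}|V_i^{\rm s}V_k^{\rm s}.
$$

With $f_{ik}=x_i-x_k$ and $h_{ik}=y_i+y_k$, the energy Hessian is

$$
H=\sum_i d_iy_i^2+\sum_{\{i,k\}}w_{ik}\big[\cos\theta_{ik}\,f_{ik}^2+2\sin\theta_{ik}\,f_{ik}h_{ik}-\cos\theta_{ik}\,h_{ik}^2\big].\tag{1}
$$

A *rotation* is a vector with $x$ constant and $y=0$. The network is *stable* if its linearization is asymptotically stable modulo rotations.

**Lemma 1** ([6, Theorem 1]). *The network is stable if and only if $H$ is positive except on rotations.*

All arguments below concern $H$. They therefore also apply to the other device models covered by that theorem, with their effective droop gains.

### 2.3 Partitions and Margins

Partition the buses into clusters $\mathcal A_1,\dots,\mathcal A_m$, with $m\ge2$. A *tie line* joins two clusters, and its ends are *boundary buses*. Cluster $\alpha$ has $p_\alpha$ boundary buses, and $p=\sum_\alpha p_\alpha$. Write $H=H_{\rm tie}+\sum_\alpha H_\alpha$, where $H_\alpha$ collects the terms of (1) for the buses and internal lines of $\mathcal A_\alpha$.

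Multiplying every $k_{Q_i}$ by $1+t$ at a fixed operating point changes $H$ into
$$
H^{(t)}=H-\frac{t}{1+t}\sum_i\mu_iy_i^2 .
$$

**Definition 1** *(Margins).* Let $0<\varepsilon\le\eta\le1$. The network has *margins* $(\varepsilon,\eta)$ if $H^{(\varepsilon)}$ is positive except on rotations, and $H^{(\eta)}$ is positive on nonzero vectors that vanish at all boundary buses. We set

$$
\Phi=(2\eta/\varepsilon)^{1/\sqrt\eta}.
$$

Thus $\varepsilon$ is a gain margin of the network. The number $\eta$ is a gain margin of the clusters when their boundary buses are held by ideal sources. For $\eta=\varepsilon$, the second condition follows from the first.

## 3 Cluster-Based Stability Criterion

### 3.1 Certification from Sparse Reports

Use the coordinates $x_i$ and $z_i=x_i+y_i$. The bracket in (1) is then a form in $(x_i,z_i,x_k,z_k)$ that is invariant under a common shift. Its matrix has zero row sums and entries of modulus at most 4. It is therefore a combination of the six squared differences of these variables, with coefficients in $[-4,4]$.

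Let $L$ be obtained from $H$ by replacing all these coefficients with 4, and put $W=L-H$. Since $y_i=z_i-x_i$,

$$
L,\quad W,\quad\text{and}\quad \sigma L-W\ \ (\sigma\ge2)\quad\text{are Laplacians.}\tag{2}
$$

The same holds for the cluster parts $L_\alpha,W_\alpha$ and for the tie-line parts.

**Lemma 2.** *There is $c_0=c_0(\bar\theta,\Lambda)\in(0,1/12]$ such that margins $(\varepsilon,\eta)$ imply $H\ge3c_0\varepsilon L$, and also $H\ge3c_0\eta L$ on vectors vanishing at the boundary buses.*

**Proof.** Assumption 2 gives $d_i+\sum_kw_{ik}\le C\mu_i$. Hence

$$
L\le C\Big(\sum w_{ik}f_{ik}^2+\sum\mu_iy_i^2\Big),\qquad
H\ge\frac{\cos\bar\theta}{2}\sum w_{ik}f_{ik}^2-C\sum\mu_iy_i^2 .
$$

At a vector where $H^{(t)}\ge0$, with $t\le1$, we have $\sum\mu_iy_i^2\le2H/t$. These three inequalities give $L\le CH/t$ at that vector. ∎

**Theorem 1** *(Cluster-based certificate).* *Let Assumptions 1 and 2 hold, and fix any partition and $0<\varepsilon\le\eta\le1$. Each cluster satisfying (i) below can compute, from its own data, a quadratic form $R_\alpha$ in its boundary variables with at most $\Phi^Cp_\alpha$ nonzero coefficients, for use in (ii).*

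*(i) **Intra-cluster condition.** For every $\alpha$, $H_\alpha\ge3c_0\eta L_\alpha$ on vectors vanishing at the boundary buses.*

*(ii) **Inter-cluster condition.** The form $H_{\rm tie}+\sum_\alpha R_\alpha$ is positive except on rotations.*

*If (i) and (ii) hold, the network is stable. If the network has margins $(\varepsilon,\eta)$, both conditions hold.*

The proof is in Section 6.2. The bound on the number of coefficients does not depend on the size or internal topology of the cluster.

### 3.2 Optimality Among All Certificates

**Definition 2** *(Certificate).* Each cluster knows the parameters and operating point of its own buses and incident lines. All tie-line data are common knowledge. A *certificate of length $\ell$* assigns to each cluster an arbitrary test of these data and of a common $\ell$-bit message. On a given class of partitioned networks, it must have two properties.

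- *Soundness:* if all clusters accept some message, the network is stable.
- *Completeness:* if the network has margins $(\varepsilon,\eta)$, all clusters accept some message.

Let $\mathcal B(p,\varepsilon,\eta,\Gamma)$ be the least length for the class of networks that satisfy Assumptions 1 and 2, have size at most $\Gamma$, and have at most $p$ boundary buses.

The message may be chosen with knowledge of the entire network. It can hold gains, normalization weights, multipliers, reduced models, or the transcript of a deterministic exchange. This is the nondeterministic model of communication complexity [14].

**Theorem 2** *(Boundary information).*

*(a) For all $0<\varepsilon\le\eta\le1$,*
$$
\mathcal B\le C\,p\,\min\{p,\Phi^C\}\,\log\!\big(p\,\varepsilon^{-1}\log\Gamma\big).
$$

*(b) For every $\bar\theta\in(0,\pi/2)$ there are $\Lambda_0,\eta_0,c,C>0$ such that, if $\Lambda\ge\Lambda_0$, $\varepsilon\le\eta\le\eta_0$, $p\ge8$, and $\Gamma\ge C^p/\varepsilon$, then*
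$$
\mathcal B\ge c\,p\,\min\{p,\Phi^c\}.
$$
*This holds already for two connected clusters with all voltages equal to one, joined by disjoint tie lines that carry no power.*

The proof is in Sections 6.2 and 6.3. Taking $\eta=\varepsilon$ gives $\Phi=2^{1/\sqrt\varepsilon}$ and the following consequence.

**Corollary 1** *(Critical margin).* *Let $\Lambda\ge\Lambda_0$, $\eta=\varepsilon$, and $\Gamma=C^p/\varepsilon$, and let $p\to\infty$. If $\varepsilon\log^2p\to\infty$, then $\mathcal B\le p^{1+o(1)}$. If $\varepsilon\log^2p$ stays below a sufficiently small constant, then $\mathcal B\ge cp^2$.*

### 3.3 Interpretation

The two margins have different prices. For fixed $\eta$, the information per boundary bus is polynomial in $1/\varepsilon$. When a cluster is itself close to instability, so that $\eta\approx\varepsilon$, it is exponential in $\varepsilon^{-1/2}$ until it reaches the size of a full boundary equivalent.

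This quantifies the choice of resolution raised in [1]. Refining a partition clamps more buses, so it can only increase the available $\eta$, at the cost of a larger $p$.

**Remark 1** *(Comparison with the decoupled indices).* The networks of Theorem 2(b) have unit voltages and no shunts. The proportional node index of [1] then equals $k_{Q_i}|B_{ii}|/(1+k_{Q_i}|B_{ii}|)<1$, for the stable and unstable networks alike. This agrees with [1], whose theorem concerns the decoupled model. The lower bound comes entirely from the coupling.

**Remark 2** *(Smaller clusters).* A variant at the end of Section 6.3 shows that order $p\min\{p,\varepsilon^{-2}\}$ bits are needed already for networks with $O(p^2)$ buses.

## 4 Two Settings That Need Less Information

The first result is a finite-precision form of the Perron-vector normalization noted in [1]. It covers the decoupled model, where all $\theta_{ik}=0$, and all radial networks.

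**Proposition 1** *(No loaded loops).* *For networks in the class of Definition 2 with $\theta_{ik}=0$ on every line that lies on a cycle, there is a certificate of length $Cp\log(2\varepsilon^{-1}\log\Gamma)$.*

**Proof.** Completing squares, as in [6], gives

$$
H=\sum w_{ik}\cos\theta_{ik}\,(f_{ik}+\tan\theta_{ik}\,h_{ik})^2+M(y),\qquad
M=\sum d_iy_i^2-\sum w_{ik}\sec\theta_{ik}\,h_{ik}^2 .\tag{3}
$$

The hypothesis allows all the squares to vanish for any $y$. Margin $\varepsilon$ thus gives $M\succ\frac\varepsilon2\operatorname{diag}\mu$.

The off-diagonal entries of $M$ are nonpositive, so $M-\frac\varepsilon4\operatorname{diag}\mu$ has a nonnegative inverse [15]. Let $v$ be this inverse applied to $\mu$. Then $c\le v_i\le\Gamma^C/\varepsilon$ and $(Mv)_i>\varepsilon\mu_iv_i/4$. Moreover, $\sum_{k\ne i}|M_{ik}|v_k\le d_iv_i\le C\mu_iv_i$. Rounding the boundary entries of $v$ up by a factor at most $1+c\varepsilon$ therefore preserves $Mv>0$.

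The message lists these rounded entries. A cluster accepts if it can extend them positively so that its own rows of $Mv$ are positive. If all clusters accept, then $M\succ0$, and (3) gives stability. ∎

The second result applies the standard randomized Chebyshev iteration (see [16]). It exchanges real numbers and may err, so it is not a certificate in the sense of Definition 2.

**Proposition 2** *(Randomized test).* *Under Assumptions 1 and 2, there is a test that accepts every network with margin $\varepsilon$ and accepts an unstable network with probability at most $\pi_0$. After initial reports with $O(p)$ coefficients, it uses $O(\varepsilon^{-1/2}\log(p/\pi_0))$ rounds, each exchanging four real numbers per boundary bus.*

**Proof.** Each cluster checks (i) with $\eta=\varepsilon$. Let $S_\alpha$ and $S_\alpha^0$ be the Schur complements of $H_\alpha$ and $L_\alpha$ on its boundary. By Lemma 3 below, it can send a Laplacian between $S_\alpha^0$ and $2S_\alpha^0$ with $O(p_\alpha)$ edges.

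Let $P$ be $L_{\rm tie}$ plus these reports, and let $S=H_{\rm tie}+\sum S_\alpha$. Modulo rotations, $P^{-1}S$ is self-adjoint in the inner product $P$. With margin $\varepsilon$, its spectrum lies in $[\delta,1]$, where $\delta=c_0\varepsilon$. If the network is unstable and passes (i), it has a nonpositive eigenvalue.

The scaled Chebyshev polynomial $q$ of degree $t$ satisfies $q\ge1$ on $(-\infty,0]$ and $|q|\le2e^{-2t\sqrt\delta}$ on $[\delta,1]$. Draw a uniform unit vector $g$, and accept if $\|q(P^{-1}S)g\|\le2e^{-2t\sqrt\delta}$. False acceptance requires a fixed component of $g$ to be this small, which has probability at most $C\sqrt p\,e^{-2t\sqrt\delta}$. Each product with $S$ takes one round. ∎

## 5 Conclusions

For lossless droop-controlled networks with bounded operating points, the worst-case boundary information needed for certification is governed by $\Phi=(2\eta/\varepsilon)^{1/\sqrt\eta}$. At fixed margins, reports with linearly many coefficients suffice on every topology and partition. Below margins of order $(\log p)^{-2}$, no error-free certificate improves on a full boundary equivalent by more than a logarithmic factor in the worst case.

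These results are asymptotic, and the constants have not been optimized. We have not shown that the exponential lower bound holds for clusters of polynomial size, and the upper bound does not cover lossy lines.

## 6 Appendix (Proofs of Theorems 1 and 2)

### 6.1 Auxiliary Results

**Lemma 3** ([17, 8]). *A Schur complement of a Laplacian is a Laplacian. For every Laplacian $\mathcal L$ on $N$ nodes and $\iota\in(0,1)$, there is a Laplacian $\tilde{\mathcal L}$ on $O(N/\iota^2)$ of its edges with $(1-\iota)\mathcal L\le\tilde{\mathcal L}\le(1+\iota)\mathcal L$.*

**Lemma 4** *(One-sided extrapolation).* *Let $0<\delta\le\Delta\le1/12$. There are an integer $D\le C\Delta^{-1/2}\log(2\Delta/\delta)$, points $\sigma_1,\dots,\sigma_D\in[2,3]$, and real numbers $c_j$ with $\sum|c_j|\le C^D$, such that*

$$
\frac1{1-\lambda}\le\sum_{j=1}^D\frac{c_j}{\sigma_j-\lambda}\le\frac1{1-\delta-\lambda},\qquad 0\le\lambda\le1-3\Delta .
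$$

**Proof.** Put $a=1-\delta$, $d=\lceil\sqrt{3/\Delta}\,\rceil$, $l=\lceil\log_2(2\Delta/\delta)\rceil$, and $D=dl$. With $T_d$ the Chebyshev polynomial, the polynomial

$$
F(\lambda)=\frac{1-T_d(\lambda/a)}{d^2(1-\lambda/a)}
$$

has degree $d-1$ and satisfies $F(a)=1$. On the stated interval, $a-\lambda\ge\frac23(1-\lambda)$, so

$$
0\le F(\lambda)\le\frac{\Delta}{1-\lambda}\le\frac13,\qquad\text{and hence}\qquad F(\lambda)^l\le\frac{\delta}{1-\lambda}.
$$

Let $\sigma_j=2+j/D$, $q(\lambda)=\prod_j(\sigma_j-\lambda)$, and $r=F^l\,q(a)/q$. On the interval, $q\ge q(a)>0$, so $0\le r\le\delta/(1-\lambda)$. Thus $(1-r)/(a-\lambda)$ lies between the two required bounds.

This rational function has no pole at $a$ and vanishes at infinity. It therefore equals $\sum c_j/(\sigma_j-\lambda)$, with

$$
|c_j|=\frac{q(a)\,|F(\sigma_j)|^l}{(\sigma_j-a)\prod_{i\ne j}|\sigma_i-\sigma_j|}.
$$

Here $q(a)\le3^D$ and $|F(\sigma_j)|\le C^d$. The product equals $(j-1)!\,(D-j)!/D^{D-1}\ge(2e)^{-D}$. ∎

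### 6.2 Proof of Theorem 1 and Theorem 2(a)

Put $\delta=c_0\varepsilon$ and $\Delta=c_0\eta$. Fix a cluster satisfying (i), and drop its index in Steps 1–3.

*Step 1: a family of boundary responses.* Every connected component of the cluster contains a boundary bus. Hence $L$ is positive definite on *interior* vectors, meaning those that vanish at the boundary.

Write a vector with boundary value $u$ as $\hat u+v$, where $\hat u$ is the extension minimizing $L$ and $v$ is interior. In $L$-orthonormal coordinates for $v$,

$$
L=S^0(u)+\|v\|^2,\qquad W=W_1(u)+2\langle v,Yu\rangle+\langle v,W_2v\rangle .
$$

Since $0\le W\le2L$, we have $\|Yu\|^2\le4S^0(u)$. By (i), the spectrum of $W_2$ lies in $[0,1-3\Delta]$. For $\sigma>1-3\Delta$, the minimum of $\sigma L-W$ over $v$ is

$$
S(\sigma)=\sigma S^0-W_1-N(\sigma),\qquad N(\sigma)=Y^\top(\sigma I-W_2)^{-1}Y .\tag{4}
$$

In particular, $S(\sigma')-S(\sigma)\ge(\sigma'-\sigma)S^0$ for $\sigma'\ge\sigma$.

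The true boundary response is $S(1)$. By (2) and Lemma 3, $S^0$ and $S(\sigma)$ for $\sigma\ge2$ are Laplacians, and $S(\sigma)\le\sigma S^0$.

*Step 2: extrapolation.* With the data of Lemma 4, define

$$
T=(1-\delta)S^0-W_1-\sum_jc_jN(\sigma_j).
$$

Applying that lemma to the eigenvalues of $W_2$ gives $N(1)\le\sum c_jN(\sigma_j)\le N(1-\delta)$. Therefore

$$
S(1-\delta)\le T\le S(1)-\delta S^0.\tag{5}
$$

By (4),

$$
T=\Big(1-\delta-\sum c_j\sigma_j\Big)S^0+\Big(\sum c_j-1\Big)W_1+\sum c_jS(\sigma_j).
$$

Let $A=1+\sum|c_j|$ and $\sigma_*=1+12A/\delta$. Substitute $W_1=\sigma_*S^0-S(\sigma_*)-N(\sigma_*)$ and discard $N(\sigma_*)$. Since $0\le N(\sigma_*)\le4S^0/(\sigma_*-1)$, this changes $T$ by at most $\delta S^0/3$.

The result is a combination $\sum\beta_j\mathcal L_j$ of $D+2$ Laplacians, with $\sum|\beta_j|\mathcal L_j\le CA\sigma_*S^0$. The coefficients $\beta_j$ do not depend on the cluster.

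*Step 3: sparsification.* Apply Lemma 3 to each $\mathcal L_j$ with $\iota=\delta/(3CA\sigma_*)$. This adds an error of at most $\delta S^0/3$. Call the resulting form $R$.

We have $D\le C\log\Phi$ and $\log(1/\delta)\le C\log\Phi$. Hence $1/\iota\le\Phi^C$, and $R$ has at most $\Phi^Cp_\alpha$ nonzero coefficients. Even after a further rounding error of $\delta S^0/3$, inequality (5) gives

$$
S(1-2\delta)\le R\le S(1).\tag{6}
$$

*Step 4: soundness and completeness.* By (6), $H\ge H_{\rm tie}+\sum R_\alpha$. If (ii) holds, a vector with $H\le0$ must therefore agree with a rotation on the boundary. After subtracting that rotation, (i) forces it to vanish. Lemma 1 gives stability.

Conversely, margins $(\varepsilon,\eta)$ imply (i) by Lemma 2. That lemma and (6) also give

$$
H_{\rm tie}+\sum R_\alpha\ \ge\ \min_{\rm interior}\Big(H-2\delta\sum L_\alpha\Big)\ \ge\ \delta\min_{\rm interior}L .
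$$

The last form is positive except on rotations. This proves Theorem 1.

*Step 5: counting bits.* An edge $\{a,b\}$ of $\mathcal L_j$ joins nodes in one component of $L_\alpha$. A connecting path gives $(u_a-u_b)^2\le4\Gamma^2S^0(u)$. Within the rounding allowance, we may thus omit weights below $(\Phi\Gamma)^{-C}$ and round the others to relative accuracy $\Phi^{-C}$. All weights are at most $(\Phi\Gamma)^C$. Each edge then costs $O(\log\Phi+\log p+\log\log\Gamma)$ bits, which gives the bound with $\Phi^C$.

For the bound with $p$, the cluster sends a rounded sparse Laplacian $\tilde S^0$ within a factor 2 of $S^0$. It also sends the matrix of $S(1-\delta)$ in an agreed $\tilde S^0$-orthonormal basis, modulo the kernel of $S^0$. By (4), the entries are at most $C/\delta$ in modulus. Rounding them to accuracy $\delta/(8p_\alpha)$ again gives (6), using $O(p_\alpha^2\log(p/\varepsilon))$ further bits.

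The common message is the list of reports. Each cluster checks (i), its own report, and (ii). This proves Theorem 2(a). ∎

### 6.3 Proof of Theorem 2(b)

In this section, constants depend only on $\bar\theta$. We first show that loaded loops can realize voltage couplings of either sign.

**Lemma 5** *(Realization).* *Let $K$ be a symmetric matrix with connected off-diagonal support. Suppose that $\sum_k|K_{ik}|\le C_1\varpi_i$ for positive weights $\varpi_i$ and an absolute constant $C_1$. There is a network with unit voltages, consisting of one main bus per index and some auxiliary buses, that satisfies Assumptions 1 and 2 with $\Lambda=\Lambda_0(\bar\theta)$ and has the following properties.*

*(a) If $K$ has a negative direction, the network is unstable.*

*(b) Suppose $K(y)\ge t\sum\varpi_iy_i^2$ on a subspace $\mathcal Y$, with $0<t\le1$. On vectors whose main voltage part lies in $\mathcal Y$, the form $H$ is positive except on rotations, and $H\ge ct\sum\mu_iy_i^2$, summed over all buses.*

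**Proof.** Give all main buses the same phase, use no shunts, and choose the setpoints to equal the operating values. By (3), a line of unit susceptance and angle $\theta$ contributes

$$
\cos\theta\,(f+h\tan\theta)^2-h^2\sec\theta+2y_i^2+2y_k^2 ,
$$

including its share of $d_i$ and $d_k$. Let $\vartheta=\bar\theta/2$. We use three elements. Each can be scaled by multiplying its susceptances and auxiliary values of $\mu$ by a common weight.

*Negative coupling.* A line with zero angle contributes $(x_i-x_k)^2+(y_i-y_k)^2$.

*Positive coupling.* Join $i$ to $k$ by two paths of three lines, with angles $(\vartheta,-2\vartheta,\vartheta)$ and $(-\vartheta,2\vartheta,-\vartheta)$. Give the four auxiliary buses a common large $\mu$. The auxiliary block is then positive definite and can be eliminated.

Exchanging the paths and replacing $x$ by $-x$ preserves the form. The reduced form therefore has no angle–voltage cross terms. As $\mu\to\infty$, it tends to

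$$
\frac{2\big[(x_i-x_k)^2+\tan^2\!\vartheta\,(y_i+y_k)^2\big]}{2\sec\vartheta+\sec2\vartheta}+2(2-\sec\vartheta)(y_i^2+y_k^2).
$$

Fix a finite $\mu$ for which the coefficients of $(x_i-x_k)^2$ and $y_iy_k$ are positive.

*Negative diagonal.* Attach a leaf $l$ to bus $i$ by a line of angle $\vartheta$, with $\mu_l=2(\sec\vartheta-1)$. It contributes

$$
\cos\vartheta\,(f+h\tan\vartheta)^2+\sec\vartheta\,(y_l-y_i)^2-2(\sec\vartheta-1)y_i^2 .
$$

Eliminating the leaf leaves only the last term.

Realize each nonzero $K_{ik}$, $i\ne k$, by a scaled coupling element of the correct sign. These elements add at most $C\varpi_i$ in modulus to the $i$th diagonal entry. Take $\mu_i=C'\varpi_i$ with $C'$ large. Then attach one leaf, of weight comparable to $\varpi_i$, to make that entry equal to $K_{ii}$. All ratios $|B_{ii}|/\mu_i$ are bounded, which defines $\Lambda_0$.

We obtain

$$
H=K(y)+\sum_{K_{ik}\ne0,\ i<k}\beta_{ik}(x_i-x_k)^2+\mathcal D,\qquad \beta_{ik}\ge c|K_{ik}| .
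$$

Here $\mathcal D$ is a weighted sum of fixed positive definite forms in the deviations of the auxiliary variables from their minimizing values. This proves (a) and the positivity in (b).

The minimizing auxiliary voltages are fixed linear functions of $x_i-x_k$, $y_i$, and $y_k$. Hence

$$
\sum_{\text{all buses}}\mu_iy_i^2\le C\Big(\sum_{\text{main}}\varpi_iy_i^2+\sum\beta_{ik}(x_i-x_k)^2+\mathcal D\Big)\le \frac{CH}{t}
$$

on the stated vectors. ∎

We now construct the matrices $K$. Let $J\ge3$ and $s=2^{J-1}$.

*Step 1: a chain of contractions.* Level 0 is $\mathbb R^s$, with coordinate weights 1. For $1\le j\le J$, divide $\{1,\dots,s\}$ into consecutive blocks $I$ of length $2^{j-1}$. A vector at level $j$ consists of one function on $\{\pm1\}^I$ for each block. Each function value has weight $2^{-|I|}$, and all norms use these weights.

Let $E_1$ send $u$ to the functions $g_i\mapsto u_ig_i$. For $j\ge2$, let $E_j$ merge the functions $\psi,\psi'$ of two sibling blocks into

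$$
(g,g')\mapsto\psi(g)-\mathbb E\psi+\psi'(g')-\mathbb E\psi' .
$$

The two centered terms are orthogonal, so every $E_j$ is a contraction. The product $G=E_J\cdots E_1$ sends $u$ to the function $g\mapsto\langle u,g\rangle$ on $\{\pm1\}^s$.

*Step 2: many separated couplings.* For an absolute constant $C_0\ge1$, at least half of all symmetric $s\times s$ sign matrices $Z$ satisfy $\|Z\|\le C_0\sqrt s$ [18, Section 4.4]. Such a matrix has $N=s(s+1)/2$ free entries, and a Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points. Greedy selection gives a family $\mathcal Z$ of at least $2^{s^2/8}$ of these matrices, any two differing in at least $s^2/16$ entries. For distinct members,

$$
\|Z-Z'\|\ge\|Z-Z'\|_F/\sqrt s\ge\sqrt s/2 .
$$

For $Z\in\mathcal Z$, draw sign vectors $(g,g')$ as follows. With probability $1/2$, they are independent and uniform. Otherwise, they are the signs of two standard Gaussian vectors with cross-covariance $Z/(C_0\sqrt s)$. The pair is exchangeable and has uniform marginals. The form $\Pi_Z(\psi)=\mathbb E[\psi(g)\psi(g')]$ on level $J$ therefore satisfies

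$$
|\Pi_Z(\psi)-\Pi_Z(\psi')|\le\|\psi-\psi'\|\,\|\psi+\psi'\| .\tag{7}
$$

The signs of two standard Gaussians with correlation $t$ have correlation $\frac2\pi\arcsin t$. Hence

$$
\Pi_Z(Gu)=u^\top X_Zu,\qquad X_Z=\frac1\pi\arcsin\!\Big(\frac1{C_0\sqrt s}\Big)Z .
$$

With $\tau=1/(6\pi C_0)$, distinct members of $\mathcal Z$ satisfy $\|X_Z-X_{Z'}\|\ge3\tau$.

*Step 3: the two clusters.* Fix $\nu\in(0,1/2]$, and put $\kappa=1-\nu$ and $\gamma=\tau\nu/12$. The first cluster holds a vector $a_j$ at each level $0\le j\le J$, and the second holds $b_j$. Let $y$ collect all these vectors, and define

$$
\varrho^2=\|a_0-b_0\|^2+\sum_{j=1}^J\Big(\|a_j-\kappa E_ja_{j-1}\|^2+\|b_j-\kappa E_jb_{j-1}\|^2\Big),
$$

$$
K_{Z,Z'}(y)=\varrho^2+\gamma\Big[\Pi_{Z'}(b_J)-\Pi_Z(a_J)+\tau\kappa^{2J}\|b_0\|^2\Big].
$$

Let $\varpi_i$ be the coordinate weights. Each scalar residual in $\varrho^2$ has coefficients of total modulus at most 5. Within one layer of residuals, the weighted sum of the moduli of the coefficients of coordinate $i$ is at most $2\varpi_i$. The nonnegative matrix of $\Pi_Z$ has row sums $\varpi_i$. Thus the row condition of Lemma 5 holds with an absolute constant.

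*Step 4: matched clusters have large margins.* Unroll the two chains. Both $a_j$ and $b_j$ equal $\kappa^jE_j\cdots E_1b_0$ plus an error. The norm of each error is bounded by the convolution of the residual norms with $(\kappa^i)_{i\ge0}$. Young's inequality gives

$$
\|y\|^2\le\frac{4\|b_0\|^2}{\nu}+\frac{2\varrho^2}{\nu^2}.\tag{8}
$$

By Cauchy–Schwarz, the two error norms at level $J$ sum to at most $r=\varrho\sqrt{2/\nu}$. Put $\beta=\kappa^J\|b_0\|$. For $Z=Z'$, inequality (7) bounds the bracket in $K_{Z,Z}$ below by

$$
\tau\beta^2-r(2\beta+r)\ge\tfrac12\tau\beta^2-3r^2/\tau .
$$

Consequently $K_{Z,Z}\ge\frac12\varrho^2+\frac12\gamma\tau\beta^2$. Together with (8), this yields

$$
K_{Z,Z}\ge\frac{\tau^2}{96}\nu^2\kappa^{2J}\|y\|^2,\qquad\text{and}\qquad K_{Z,Z}\ge\frac{\nu^2}{4}\|y\|^2\ \text{ when } b_0=0 .\tag{9}
$$

*Step 5: mismatched clusters have a negative direction.* Let $Z\ne Z'$. After exchanging their names if necessary, some unit vector $u$ satisfies $u^\top(X_Z-X_{Z'})u\ge3\tau$. Take $a_0=b_0=u$ and make all residuals zero. Then

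$$
K_{Z,Z'}(y)\le-2\gamma\tau\kappa^{2J}.\tag{10}
$$

*Step 6: assembling the networks.* Suppose $2s\le p$, and take $h=\lfloor p/(2s)\rfloor$ copies of this construction, each with its own matrices. Within each cluster, link consecutive copies by adding the squared difference of their first level-0 coordinates, with weight $\gamma\tau\kappa^{2J}/4$. This preserves (9). It adds at most $\gamma\tau\kappa^{2J}$ at the vector of (10), which remains a negative direction.

Apply Lemma 5, and assign each auxiliary bus to the cluster it is attached to. The only tie lines are the zero-angle unit lines from the terms $\|a_0-b_0\|^2$. There are $2hs\le p$ boundary buses, both clusters are connected, and the data of each cluster depend only on its own tuple of matrices.

By (9) and Lemma 5(b), matched tuples give $H\ge c_1\nu^2\kappa^{2J}\sum\mu_iy_i^2$ for a constant $c_1\in(0,1]$. The factor $\kappa^{2J}$ can be omitted on vectors vanishing at the boundary. Choose

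$$
\nu=\sqrt{2\eta/c_1},\qquad J=\min\Big\{\Big\lfloor\frac{\ln(2\eta/\varepsilon)}{4\nu}\Big\rfloor,\ \lfloor\log_2p\rfloor\Big\}.
$$

For $\eta_0$ small enough, $\nu\le1/2$ and $J\ge3$. Moreover, $2s\le p$ and $\kappa^{2J}\ge e^{-4\nu J}\ge\varepsilon/(2\eta)$. Matched tuples therefore have margins $(\varepsilon,\eta)$, and

$$
s\ge\tfrac14\min\{p,\Phi^c\}.
$$

The networks have at most $pC^s$ buses. Every nonzero off-diagonal entry of $K$ has modulus at least $\nu C^{-s}$. Indeed, the residual entries are dyadic rationals with denominator at most $2^{3s}$, multiplied by $1$, $\kappa$, or $\kappa^2$. Each entry of $\Pi_Z$ is at least $2^{-2s-1}$, and the linking weight is at least $c\nu4^{-J}$. Thus all these networks have size at most $C^p/\varepsilon$.

*Step 7: counting messages.* By completeness, each of the $|\mathcal Z|^h$ matched networks has an accepted message. Suppose that two different tuples shared a message. Each cluster sees only its own tuple, the fixed tie-line data, and the message. Both networks obtained by crossing the tuples would therefore be accepted. One of them is unstable by (10) and Lemma 5(a), contradicting soundness.

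All these messages are thus distinct, and

$$
\mathcal B\ \ge\ h\log_2|\mathcal Z|\ \ge\ \frac{ps}{32}\ \ge\ c\,p\min\{p,\Phi^c\}. \qquad∎
$$

*The variant of Remark 2.* For any $4\le s\le p/2$, keep only level 0. Set $J=0$ and $\nu=1/2$ in Step 3, and replace $\Pi_Z(u)$ by $u^\top X_Zu$. Since $\|X_Z\|\le1$, inequalities (7)–(10) still hold. The row sums are now $O(\sqrt s)$, so Lemma 5 applies with $\varpi_i=\sqrt s$. It gives $O(ps)$ buses, network margin $c/\sqrt s$, and a constant clamped margin. Step 7 again yields $ps/32$ bits, and $s$ can be taken of order $\min\{p,\varepsilon^{-2}\}$.
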